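# Nearest Subspace Classification with Missing Data at the Minimax Training Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nearest subspace classifier uses a class subspace only on the coordinates that the test sample reveals. We determine how many incomplete training samples are needed to learn that much. Suppose the classes are subspaces of $\mathbb R^M$ of dimension at most $k$, and that training and test entries are observed with probabilities $\delta$ and $\rho$, where $\rho\le\delta\le1/2$. Up to logarithmic factors, coming within $\epsilon$ of the classifier that knows the subspaces takes**

$$n^\star=\min_{s=1,2,\dots}\left\{\frac{k}{\delta^{s}}+\frac{k^2}{\delta\epsilon}\Big(\frac{\rho}{\delta}\Big)^{s+1}\right\}\tag{1}$$

**noise-free samples per class. The upper bound holds for every subspace and every density on it. The lower bound holds once $k$ exceeds a squared logarithm and $\rho M\gtrsim k$. At equal rates the cost is of order $1/\delta$, although estimating the subspace can require order $1/\delta^2$ samples.**

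***Index Terms*—nearest subspace, missing data, minimax sample complexity, trace inequalities**

## I. Introduction

The robust nearest subspace classifier (RNSC) of Chi [1] estimates a subspace for each class from incomplete samples. It then compares residuals on the observed entries of the test sample. Its analysis has two separate requirements. The training size must be of order $\delta^{-2}\log M$, given an eigengap. The test sample must have enough entries relative to the coherence, as in [2].

The factor $\delta^{-2}$ is unavoidable for estimating the subspace. Standard Gaussians on the lines spanned by $e_1\pm e_2$ cannot be told apart until one sample shows both coordinates. However, a test sample rarely shows both coordinates either. This raises a question: how much training is saved because the test sample is also incomplete?

Later work does not appear to answer it. The sharp spectral bounds of Cai et al. [3] depend on coherence and conditioning. Pimentel-Alarcón, Boston and Nowak [4] identify generic subspaces. Kelner et al. [5] complete 99% of the rows and columns of an arbitrary low-rank matrix, but a residual may depend on the remaining rows. Hazan, Livni and Mansour [6] classify without completing, provided every observed pattern preserves the subspace in a well-conditioned way. For arbitrary subspaces, counting sign patterns as in [7] gives about $kM/\epsilon$ samples.

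In this paper we show that the answer is (1). We keep the decision rule of the RNSC and change how it is trained. The main estimator returns a subspace that contains the true one and usually has exactly the same restriction to the test coordinates. To pass from rate $\delta$ to rate $\rho$, we extend a comparison of biased measures [8], [9] from increasing events to increasing families of subspaces.

Section II gives the model and the algorithm, and Section III proves both bounds. Section IV evaluates (1) in several regimes, and Section V concludes.

*Remark:* The letters $c,C$ denote positive absolute constants. We write $\Omega\sim\delta$ if each coordinate lies in the mask $\Omega$ independently with probability $\delta$. The restriction of a subspace $T$ to these coordinates is $T_\Omega$, and $P_T$ is the orthogonal projection onto $T$.

## II. Learning the Observed Part of a Subspace

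### A. Problem Formulation

Fix $0<\rho\le\delta\le1/2$, $0<\epsilon\le1/2$ and $1\le k\le M$, all known. Each of $K$ classes has an unknown density on an unknown subspace $S_i\subseteq\mathbb R^M$ of dimension at most $k$. Samples are not normalized. We receive $n$ independent samples per class, each seen on its own independent mask of rate $\delta$.

The test sample $y$ is seen on an independent mask $\Omega\sim\rho$. The *oracle* is the RNSC with the true subspaces. It minimizes

$$r_{i,\Omega}=\|(I-P_{(S_i)_\Omega})y_\Omega\|_2$$

and breaks ties by the smallest index.

We train each class separately and drop the index $i$. The aim is an estimate with $\hat S_\Omega=S_\Omega$, which reproduces the oracle's residual for every $y$.

### B. Algorithm Details

Let $s$ attain (1), and set

$$L=\log\frac M{\delta\epsilon},\quad \gamma=\frac1{4L},\quad \delta'=(1-2\gamma)\delta,\quad \mu=\min\Big\{\frac{\delta'^s}{40},\ \frac{\delta'\epsilon}{720k}\Big(\frac{\delta'}\rho\Big)^{s+1}\Big\},$$

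$$\ell=\Big\lceil\frac1{\delta'}\log\frac{M^2}{\mu\epsilon}\Big\rceil,\qquad J=\Big\lceil\log_2\frac M\mu\Big\rceil+1,\qquad m=\Big\lceil\frac{C_0kL^5}\mu\Big\rceil,$$

where $C_0$ is a large constant. Since $k\delta^{-s}\le n^\star\le2k^2/(\delta\epsilon)$, we have $s=O(L)$. Hence

$$(\delta'/\delta)^{s+2}\ge c,\qquad k/\mu=O(n^\star),\qquad \log(1/\mu),\ J,\ \delta\ell=O(L).\tag{2}$$

For $\Gamma\sim\delta'$, define

$$f(T)=\mathbb E\dim T_\Gamma,\qquad d(T,U)=\mathbb E\operatorname{rank}(P_{T_\Gamma}-P_{U_\Gamma}),\qquad F(T)=f(T)-2\mu\dim T.$$

The function $d$ satisfies the triangle inequality, and $d(T,U)=f(U)-f(T)$ when $T\subseteq U$. Also $f(T)\ge\delta'\dim T$, because some $\dim T$ coordinates are linearly independent on $T$.

A subspace $T$ is *consistent* with a batch of samples $(x_t,\Omega_t)$ if $(x_t)_{\Omega_t}\in T_{\Omega_t}$ for all $t$.

*Definition 1:* A *skeleton* of a subspace $W$ is a set $R$ of at most $2\ell f(W)$ coordinates with the following property. With probability at least $1-\mu\epsilon/M$, every vector of $W$ that vanishes on $\Gamma\cap R$ also vanishes outside $R$.

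Skeletons exist by Lemma 5. Algorithm 1 is used when $\rho\le\delta'$. The remaining case has a simpler estimator, given in Section III-C.

---

**Algorithm 1** Training one class

Start from $W=\mathbb R^M$ and make at most $\lceil3\log M\rceil+1$ passes of the following steps.

1. Split a skeleton of $W$ into as few groups of at most $16\ell k$ coordinates as possible. Draw $J$ fresh batches of $m$ samples.
2. For each group $A$, restrict the data to $A$ and set $T_0=W_A$. For $q=1,\dots,J$, let $T_q$ minimize
$$F(T)+\frac q{2J}\,d(T,T_{q-1})$$
over the subspaces $T\subseteq W_A$ consistent with batch $q$. Put $T^A=T_J$.
3. Replace $W$ by $\{x\in W:x_A\in T^A\text{ for every group }A\}$. Stop if there was at most one group.

Output $\hat S=W$.

---

Step 2 is a proximal point iteration [10] with a growing penalty. All objectives in this paper take finitely many values, on semialgebraic sets, so minimizers exist and can be chosen measurably.

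## III. Theoretical Analysis

The following property links the training set to the test sample.

*Definition 2:* A subspace $T$ is *$\nu$-tight* if $S\subseteq T$ and

$$f(T)-f(U)\le\nu\dim(T/U)\quad\text{whenever }S\subseteq U\subseteq T.$$

Taking $U=S$ gives $f(T)\le k+\nu f(T)/\delta'$. Thus, if $\nu\le\delta'/2$,

$$f(T)\le2k,\qquad\dim T\le2k/\delta'.\tag{3}$$

### A. Incomplete training samples

We begin with a martingale form of the zero-pattern bound of Rónyai, Babai and Ganapathy [11]. See [12] for related sequential bounds on zero sets.

*Lemma 1:* Let $\omega_1,\dots,\omega_N$ be independent bits, and let $\xi_l$ be a function of $\omega_l$ with $\mathbb Ee^{\xi_l}\le1$. For $\theta\in\mathbb R^D$, let $\Delta_l(\theta)\in\{0,1\}$ be a function of the ranks of four matrices. Assume these matrices are determined by $\omega_1,\dots,\omega_{l-1}$, have rank at most $M$, and have entries that are polynomials of degree at most two in $\theta$. Then

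$$\mathbb E\max_\theta\exp\sum_l\Delta_l(\theta)\xi_l\le(16MN+1)^D.$$

The right side also bounds the number of rank patterns of $4N$ fixed matrices of this kind.

*Proof:* For $X\subseteq\mathbb R^D$, let $\mathcal H_X(t)$ be the dimension of the space of polynomials of degree at most $t$, restricted to $X$. Split $X$ into the sets $X_j$ on which a given matrix has rank $j$. Let $p_j$ be the sum of the squares of its $j\times j$ minors, with $p_0=1$. Then $p_j$ has degree at most $4M$, vanishes on $X_i$ for $i<j$, and has no zero on $X_j$.

For each $j$, multiply by $p_j$ a family of polynomials that is independent on $X_j$. The products are jointly independent on $X$, as one sees by restricting to $X_0,X_1,\dots$ in turn. Hence

$$\sum_j\mathcal H_{X_j}(t-4M)\le\mathcal H_X(t).$$

Let $\mathcal P_l$ be the partition of $\mathbb R^D$ by the ranks from the first $l$ steps. It is determined before $\omega_l$ is drawn. Therefore

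$$\sum_{X\in\mathcal P_l}\mathcal H_X\big(16M(N-l)\big)\exp\sum_{i\le l}\Delta_i(X)\xi_i$$

is a supermartingale. Its initial value is at most $(16MN+1)^D$, and $\mathcal H_X(0)=1$ for nonempty $X$. This proves the first claim, and taking $\xi=0$ proves the second. ∎

Put $G(T)=f(T+S)-f(T)$, which measures how much of $S$ is missed by $T$.

*Lemma 2:* Let $T_\theta=\ker H_\theta$, where the entries of $H_\theta$ have degree at most two in $\theta\in\mathbb R^D$. With probability at least $1-\eta$ over a batch of $m$ samples, every consistent $T_\theta$ satisfies

$$mG(T_\theta)\le D+\frac2\gamma\Big(D\log(17M^2m)+\log\frac1\eta\Big).$$

*Proof:* Let $g_\theta(\Omega)$ be the codimension in $S$ of $\{x\in S:x_\Omega\in(T_\theta)_\Omega\}$. Let $B$ be a basis matrix of $S$, and let $H'$ consist of the columns of $H_\theta$ outside $\Omega$. Then

$$g_\theta(\Omega)=\dim(T_\theta+S)_\Omega-\dim(T_\theta)_\Omega=\operatorname{rank}[H_\theta B,H']-\operatorname{rank}H'.$$

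Adding a coordinate to $\Omega$ increases $g_\theta$ by $0$ or $1$.

We first count dimensions, as in [4]. Fix the masks and an integer $v$. Consider the tuples $(\theta,x_1,\dots,x_m)\in\mathbb R^D\times S^m$ for which $T_\theta$ is consistent and $\sum_tg_\theta(\Omega_t)=v$. They form a semialgebraic set of dimension at most $D+m\dim S-v$. Projection does not increase dimension [13], so the image in $S^m$ is null if $v>D$. Thus, almost surely, every consistent $T_\theta$ has

$$\sum_tg_\theta(\Omega_t)\le D.\tag{4}$$

Now draw independent masks $\Omega_t'\sim\delta'$, and let $\omega_{tj},\omega'_{tj}$ be the indicators of $j\in\Omega_t$ and $j\in\Omega'_t$. Let $\Delta_{tj}(\theta)$ be the increase of $g_\theta$ when $j$ is added to $(\Omega_t\cap[1,j))\cup(\Omega'_t\cap(j,M])$. Telescoping gives

$$Y_\theta:=\sum_t\big(g_\theta(\Omega'_t)-g_\theta(\Omega_t)\big)=\frac1\gamma\sum_{t,j}\Delta_{tj}(\theta)(\xi_{tj}+\xi'_{tj}),$$

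where $\xi=\gamma((1-\gamma)\delta-\omega)$ and $\xi'=\gamma(\omega'-(1-\gamma)\delta)$. The inequalities $e^{\pm\gamma}\le1\pm\gamma+\gamma^2$ give $\mathbb Ee^\xi\le1$ and $\mathbb Ee^{\xi'}\le1$.

Given the primed masks, Lemma 1 applies to the $\xi$ terms with $j$ increasing. Given the unprimed masks, it applies to the $\xi'$ terms with $j$ decreasing. By Cauchy–Schwarz,

$$\mathbb E\max_\theta e^{\gamma Y_\theta/2}\le(17M^2m)^D.$$

Jensen's inequality lets us replace $\sum_tg_\theta(\Omega'_t)$ by its mean $mG(T_\theta)$. Markov's inequality and (4) finish the proof. ∎

The next two lemmas concern one group $A$, and $S,W$ denote the restrictions to that group. Assume $S\subseteq W$. Call $T\subseteq W$ *closed* if

$$f(U)-f(T)\ge\mu\dim(U/T)\quad\text{whenever }T\subseteq U\subseteq W.$$

Fix $\eta=\epsilon/\big(2JM(\lceil3\log M\rceil+1)\big)$.

*Lemma 3:* Fix a subspace $T'$. With probability at least $1-\eta$ over a fresh batch, every closed consistent $T$ satisfies

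$$G(T)\le\frac{d(T,T')+\mu}{9J}.$$

*Proof:* Let $Q=\lceil\mu^{-1}\log(8M)\rceil$, and draw an auxiliary tuple of independent masks $\Gamma_1,\dots,\Gamma_Q\sim\delta'$ in $A$. Put $\kappa=2\delta|A|+\log(8Q)=O(kL)$ and $e_l=\operatorname{rank}(P_{T_{\Gamma_l}}-P_{T'_{\Gamma_l}})$. For a fixed closed $T$, the following hold together with probability at least $1/2$:

(i) $|\Gamma_l|\le\kappa$ for all $l$;

(ii) $T=\{u\in W:u_{\Gamma_l}\in T_{\Gamma_l}\text{ for all }l\}$;

(iii) $e:=\sum_le_l\le4Q\,d(T,T')$.

Indeed, (i) fails with probability at most $1/8$ by Chernoff's bound, and (iii) with probability at most $1/4$ by Markov's inequality. For (ii), let $U_l$ be the subspace of $W$ cut out by the first $l$ conditions. Given $U_l$, the next condition lowers the dimension by $f(U_l)-f(T)\ge\mu\dim(U_l/T)$ in expectation. So $\mathbb E\dim(U_Q/T)\le M(1-\mu)^Q\le1/8$.

Now fix a tuple satisfying (i), and fix the integers $e_l$. Each $P_{T_{\Gamma_l}}$ differs from $P_{T'_{\Gamma_l}}$ by a matrix $X_lY_l^T$, whose factors have size $|\Gamma_l|\times e_l$. The subspaces satisfying (ii) therefore lie in one family of the type in Lemma 2, with $D\le2\kappa e$.

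There are at most $Q^e$ choices of $(e_l)$ with sum $e$. Apply Lemma 2 to each with failure probability $(2Q)^{-e}\eta/8$. Except with probability $\eta/4$, every consistent $T$ satisfying (ii) then has

$$mG(T)\le C\kappa L(L+\log m)(e+1).\tag{5}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ over the batch, the tuples that satisfy (i) and violate this uniform statement have measure at most $1/4$. Each closed consistent $T$ then has a tuple satisfying (i)–(iii) and (5). Hence

$$G(T)\le\frac{CkL^3(L+\log m)}{m\mu}\big(d(T,T')+\mu\big).$$

By (2), this proves the lemma when $C_0$ is large. ∎

*Lemma 4:* With probability at least $1-J\eta$, the subspace $T_J$ is $4\mu$-tight.

*Proof:* Write $\lambda_q=q/(2J)\le1/2$. Minimality and the triangle inequality give

$$F(T_q)\le F(U)+\lambda_qd(U,T_q)\tag{6}$$

for every $U\subseteq W$ consistent with batch $q$. This includes all $U$ that contain $T_q$ or $S$. For $U\supseteq T_q$ it yields $2\mu\dim(U/T_q)\le\frac32(f(U)-f(T_q))$, so $T_q$ is closed.

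Put $d_q=d(T_q,T_{q-1})$ and $G_q=G(T_q)$. By Lemma 3, with probability at least $1-J\eta$ we have $G_q\le(d_q+\mu)/(9J)$ for all $q$.

The subspace $U_q=T_q+S$ satisfies $F(U_q)\le F(T_q)+G_q$ and $d(U_q,T_q)=G_q$. Comparing $T_{q+1}$ with $U_q$ in Step 2, and using $U_{q+1}$ in (6), we obtain

$$F(T_{q+1})+\lambda_{q+1}d_{q+1}\le F(T_q)+\tfrac32G_q,$$

$$F(T_q)\le F(T_{q+1})+\lambda_qd_{q+1}+\tfrac32G_{q+1}.$$

Adding these gives $3d_{q+1}\le d_q+d_{q+1}+2\mu$, that is, $d_{q+1}\le d_q/2+\mu$. Since $d_1\le M$, it follows that $d_J\le3\mu$ and $G_J<\mu$. Closedness now forces $T_J+S=T_J$.

Finally, for $S\subseteq U\subseteq T_J$, (6) gives $\frac12(f(T_J)-f(U))\le2\mu\dim(T_J/U)$. ∎

The next lemma is a form of Karger's matroid sparsification [14].

*Lemma 5:* Every $W$ has a skeleton. For any skeleton $R$, restriction to $R$ is injective on $W$, and $0\le f(U)-f(U_R)\le\mu$ for all $U\subseteq W$.

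*Proof:* Regard the coordinates as linear functionals on $W$. Let $R$ be a largest union of $\ell$ independent sets. The matroid union theorem [15] gives a set $E$ with $|R|=|E^c|+\ell\operatorname{rank}E$. Hence $E^c\subseteq R$, and $R\cap E$ consists of $\ell$ disjoint bases of $E$.

Reveal $\Gamma$ on these bases one at a time. Each basis multiplies the expected codimension of the observed span in $\operatorname{span}E$ by at most $1-\delta'$. So $\Gamma\cap R$ spans $E\supseteq R^c$ except with probability $M(1-\delta')^\ell\le\mu\epsilon/M$.

The rank of $\Gamma$ is at least the number of $j\in\Gamma$ outside the span of $\Gamma\setminus\{j\}$. Also, $\Gamma$ spans at most $\ell\operatorname{rank}\Gamma$ elements of $R$. Taking expectations gives $f(W)\ge\delta'(|R|-\ell f(W))$, so $|R|\le2\ell f(W)$.

The event in Definition 1 has positive probability, which gives injectivity. On that event $\dim U_\Gamma=\dim U_{\Gamma\cap R}$, which gives the last claim. ∎

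*Theorem 1:* Algorithm 1 uses $O(n^\star L^7)$ samples. With probability at least $1-\epsilon/2$, its output is $5\mu$-tight.

*Proof:* The sample count follows from (2). By the choice of $\eta$, the conclusion of Lemma 4 holds for every group in every pass with probability at least $1-\epsilon/2$. In that case $S\subseteq W$ throughout.

If a pass has more than one group, then $f(W)>8k$. By (3) and Lemma 5, the updated subspace $W'$ satisfies

$$f(W')\le\mu+2k\Big(\frac{f(W)}{8k}+1\Big)\le\frac58f(W).$$

So a pass with at most one group occurs within the allowed number. If $R$ is its skeleton, then $\hat S_R=T^R$. For $S\subseteq U\subsetneq\hat S$, Lemmas 4 and 5 give $f(\hat S)-f(U)\le\mu+4\mu\dim(\hat S/U)$. ∎

### B. An incomplete test sample

We use two published results. The first is the optimality of bold play in a subfair primitive casino.

*Lemma 6 (Dubins–Savage [16, Ch. 6]):* Let $0<\rho\le\delta'<1$. The continuous increasing function $\Phi$ from $[0,1]$ onto itself defined by

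$$\Phi(\delta'x)=\rho\Phi(x),\qquad\Phi(\delta'+(1-\delta')x)=\rho+(1-\rho)\Phi(x)$$

satisfies $\Phi(x)\le x$ and

$$(1-\rho)\Phi(a)+\rho\Phi(b)\le\Phi((1-\delta')a+\delta'b),\qquad a\le b.\tag{7}$$

*Lemma 7 (Heinävaara [17]):* For Hermitian $A,B$ there is a positive measure $\sigma$ on $\mathbb R^2$ with the following property. Let $\psi(t)/t$ be locally integrable, and put $\bar\psi(x)=\int_0^1\psi(xt)\frac{1-t}t\,dt$. Then for all real $x,y$,

$$\operatorname{tr}\bar\psi(xA+yB)=\int\psi(xa+yb)\,d\sigma(a,b).$$

We also need a change of basis of the kind used by Forster [18] and in Brascamp–Lieb theory [19].

*Lemma 8:* Let $\nu>0$, and let $V$ be a random subspace of $\mathbb R^p$ taking finitely many values. Suppose $\mathbb E\dim(V\cap D)\le\nu\dim D$ for every subspace $D$. Then $\mathbb EP_{A^{1/2}V}\preceq2\nu I$ for some $A\succ0$.

*Proof:* Identify $V$ with an orthonormal basis matrix. On $0\prec A\preceq I$, consider

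$$\Psi(A)=\mathbb E\log\det(V^TAV)-2\nu\log\det A.$$

Take a sequence with $\det A\to0$, and order the eigenvalues as $a_1\le\dots\le a_p$. Pass to a subsequence along which the eigenbases converge to $u_1,\dots,u_p$.

Let $I_V$ be the set of indices at which $\dim(V\cap\operatorname{span}(u_1,\dots,u_i))$ jumps. The minor of $V$ on these rows, in the limiting basis, is nonzero. By Cauchy–Binet, eventually $\det(V^TAV)\ge c'\prod_{i\in I_V}a_i$ for some $c'>0$.

Since $\mathbb E|I_V\cap[1,i]|\le\nu i$, summation by parts gives $\Psi(A)\ge\log c'-\nu\log\det A\to\infty$. Hence $\Psi$ has a minimizer $A$. For a unit vector $u$, differentiating along $A^{1/2}(I-tuu^T)A^{1/2}$ at $t=0^+$ gives $2\nu-\mathbb Eu^TP_{A^{1/2}V}u\ge0$. ∎

*Theorem 2:* Let $\rho\le\delta'$, and let $T$ be $\nu$-tight with $0<\nu\le\delta'^s/8$ for an integer $s\ge1$. Then

$$\mathbb E_{\Omega\sim\rho}[\dim T_\Omega-\dim S_\Omega]\le36\,\nu\,(\rho/\delta')^{s+1}\dim T.$$

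*Proof:* Let $E$ be the space of linear functionals on $T$ that vanish on $S$. Let $V_\Omega\subseteq E$ consist of those that depend only on the coordinates in $\Omega$. Then $V_\Omega$ increases with $\Omega$ and has dimension $\dim T_\Omega-\dim S_\Omega$.

Every subspace $D\subseteq E$ is the annihilator of some $U$ between $S$ and $T$, and $\dim(V_\Omega\cap D)=\dim T_\Omega-\dim U_\Omega$. Tightness is therefore the hypothesis of Lemma 8. After a change of basis, the projections $P_\Omega$ onto $V_\Omega$ satisfy $\mathbb E_{\delta'}P_\Omega\preceq2\nu I$.

Extend $\Phi$ to $[0,\infty)$ by $\Phi(\delta'x)=\rho\Phi(x)$, and by zero to negative arguments. By scaling, (7) holds for all $0\le a\le b$.

Suppose $0\preceq A\preceq B$. Applying Lemma 7 with $\psi(t)=\max(-t,0)$ to the combinations $A$ and $B-A$ shows that $\sigma$ is concentrated on $0\le a\le b$. Integrating (7) against $\sigma$ gives

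$$(1-\rho)\operatorname{tr}\bar\Phi(A)+\rho\operatorname{tr}\bar\Phi(B)\le\operatorname{tr}\bar\Phi((1-\delta')A+\delta'B).$$

Apply this to the increasing matrix function $2P_\Omega$, one coordinate at a time. Averaging over a coordinate preserves monotonicity in the others, so

$$\bar\Phi(2)\,\mathbb E_\rho\dim V_\Omega=\mathbb E_\rho\operatorname{tr}\bar\Phi(2P_\Omega)\le\operatorname{tr}\bar\Phi(2\mathbb E_{\delta'}P_\Omega).\tag{8}$$

On the left, $\bar\Phi(2)\ge\int_{1/2}^1\frac{1-t}t\,dt>1/6$.

For the right side, we claim that $\Phi(x)\le3x\rho/\delta'$ on $[0,1/2]$. If $x\le\delta'$, then $\Phi(x)=\rho\Phi(x/\delta')\le x\rho/\delta'$. Otherwise put $j=\lceil2x/\delta'\rceil\le3x/\delta'$. Then $x\le1-(1-\delta')^j$, so $\Phi(x)\le1-(1-\rho)^j\le j\rho$.

Scaling and integrating the claim gives $\bar\Phi(x)\le\frac32x(\rho/\delta')^{s+1}$ for $0\le x\le\delta'^s/2$. The eigenvalues of $2\mathbb E_{\delta'}P_\Omega$ are at most $4\nu\le\delta'^s/2$. Substituting in (8) completes the proof. ∎

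### C. Combining the two sides

*Theorem 3:* If $n\ge Cn^\star L^7$, there is an estimator with $\Pr[\hat S_\Omega\ne S_\Omega]\le\epsilon$ for every $S$ of dimension at most $k$ and every density on $S$. The RNSC built on these estimates agrees with the oracle with probability at least $1-K\epsilon$.

*Proof:* If $\rho\le\delta'$, use Algorithm 1. By Theorems 1 and 2 and (3), the failure probability is at most

$$\frac\epsilon2+36\cdot5\mu\Big(\frac\rho{\delta'}\Big)^{s+1}\frac{2k}{\delta'}\le\epsilon.$$

If $\delta'<\rho\le\delta$, then $n^\star\ge ck^2/(\delta\epsilon)$ by (2). Let $\mathcal C$ be the family of subspaces of dimension at most $k$ that are consistent with all $n$ samples. Consider the sets

$$\{(x,\Omega):x_{\Omega\cap R}\notin T_{\Omega\cap R}\},\qquad|R|\le4\ell k,\quad\dim T\le k.$$

Parametrize $T_R$ by an $|R|\times k$ matrix. By Lemma 1, these sets have at most $\Pi=(M+1)^{4\ell k}(32Mn+1)^{4\ell k^2}$ traces on any $2n$ points.

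For $n\ge8/a$, the probability that some set of measure greater than $a$ contains no sample is at most $2\Pi\,2^{-an/2}$ [20]. With $a=\epsilon/6$, this is at most $\epsilon/3$ once $n\ge Ck^2L^2/(\delta\epsilon)$.

Outside this failure event, take $T\in\mathcal C$ and let $R$ be a skeleton of $T+S$. The skeleton property also holds at the larger rate $\delta$, so $\Pr_\delta[x_\Omega\notin T_\Omega]\le\epsilon/3$. Because $x$ has a density on $S$, this probability equals $\Pr_\delta[S_\Omega\not\subseteq T_\Omega]$. The latter event is increasing in $\Omega$, so the bound holds at rate $\rho$ too.

Choose $\hat S\in\mathcal C$ to minimize $\max_{T\in\mathcal C}\Pr_\rho[\hat S_\Omega\not\subseteq T_\Omega]$. Since $S\in\mathcal C$, the minimum is at most $\epsilon/3$. Each of the two inclusions between $S_\Omega$ and $\hat S_\Omega$ thus fails with probability at most $\epsilon/3$.

A union bound over the classes gives the last claim. ∎

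### D. A matching lower bound

*Theorem 4:* Let $L_0=\log_2(k/(\delta\epsilon))$. Suppose $\epsilon\le1/80$, $k\ge CL_0^2$ and $M\ge Ck/\rho$. If $n\le cn^\star/L_0^4$, then for every classifier there are two equiprobable Gaussian classes of rank at most $k$ on which its error probability exceeds the oracle's by more than $\epsilon$.

*Proof:* Put $h=\lfloor k/2\rfloor$ and $\zeta=10^4L_0^2\delta\epsilon/k$. Consider integers $1\le t\le L_0$ and $t\le p\le t+1/\rho$, and let $\beta=\binom{p-1}{t-1}$. Assume that either $t=p=1$ or $\beta\rho^t\ge\zeta$. We first prove the conclusion when $n\le n^\star$ and

$$n\le\frac h{48\,t\beta\delta^t}.\tag{9}$$

*Construction.* Let $q=\Pr[\mathrm{Bin}(p,\rho)\ge t]$, so that $q\ge p\beta\rho^t/(4t)$. Let $b=\lceil40\epsilon/q\rceil$, so that $40\epsilon\le bq\le1$.

A sample is generated from independent standard Gaussians $w,v\in\mathbb R^h$. It has $\lceil h/\rho\rceil$ *core* coordinates, which are linear forms in $w$ in general position. It also has $b$ blocks of $p$ coordinates. In class $i$, coordinate $j$ of block $a$ equals

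$$\langle u_{aj},w\rangle+\sum_{l=0}^{t-2}z_{al}(v)\,j^l+\tau\,\mathbf 1_{\{i=2\}}\,w_1j^{t-1}.$$

Here $\tau>0$, and the $z_{al}$ are linear forms in general position. The vectors $u_{aj}$ are common to both classes and have independent standard Gaussian priors. All other coordinates are zero.

If $\beta\rho^t\ge\zeta$, then $(b-1)p\le160\epsilon t/\zeta\le0.016k/(\delta L_0)$. If $t=p=1$, then $b\le1+1/\rho$. In both cases the construction fits in $\mathbb R^M$.

Call an observed block entry *exposed* if at least $t$ entries of its block are observed in that sample.

*The oracle.* With probability at least $\frac12(1-(1-q)^b)\ge bq/4$, the test mask contains $h$ core coordinates and an exposed entry. The core then determines $w$, and the block determines the coefficient of $j^{t-1}$. So a sample of class 2 almost surely has $r_{1,\Omega}>0$. The oracle never errs on class 1, and its error is at most $\frac12-bq/8$.

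*Two exceptional events.* The first is that $t\ge2$ and one of the $2n+1$ masks meets more than $h/L_0$ blocks. Each mask meets at most $1+(b-1)p\delta\le h/(6L_0)$ blocks in expectation. By Chernoff's bound, this event has probability at most $(2n+1)2^{-h/L_0}\le\epsilon$.

The second is that a coordinate exposed in the test sample is exposed in at least $h$ training samples. The expected number of exposed test entries is at most $bq(t+p\rho)\le3tbq$. A coordinate is exposed in a given training sample with probability at most $\beta\delta^t$. By Markov's inequality and (9), this event has probability at most $3tbq\cdot2n\beta\delta^t/h\le bq/8$.

*Any classifier.* Condition on masks outside these events, and reveal the vectors $w$ of all the samples. The observed block entries are then jointly Gaussian. They equal a linear image of the $u$'s and $v$'s, plus a fixed mean. The linear map does not depend on $\tau$ or on the test label. Changing that label shifts the mean by $\tau$ times a fixed vector supported on the test entries.

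This vector lies in the range of the linear map. Indeed, the at most $h$ forms $z_{al}$ met by one mask can take arbitrary values. By polynomial interpolation, the range contains the unit vector of every unexposed entry.

For an exposed test entry, choose $u_{aj}$ orthogonal to the $w$'s of the fewer than $h$ training samples that expose it, and not orthogonal to the test $w$. This is almost surely possible, and it affects only that entry and unexposed entries. So the range contains the unit vector of that entry as well.

The two conditional laws therefore have total variation distance tending to zero as $\tau\to0$. By dominated convergence, the error averaged over $u$ is at least $\frac12(1-\epsilon-bq/8)-o(1)$. The average excess over the oracle is at least

$$\frac{bq}{16}-\frac\epsilon2-o(1)\ge2\epsilon-o(1).$$

Some choice of $u$ and $\tau$ thus gives excess greater than $\epsilon$.

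*Choice of parameters.* Let $t$ be the least positive integer with $\rho^t\le\zeta$. Then $t\le L_0$. If $t=1$, then $n^\star\le CkL_0^2/\delta$, and (9) with the pair $(1,1)$ suffices.

If $t\ge2$, we use two pairs. The pair $(t-1,t-1)$ covers $n\le ck/(L_0\delta^{t-1})$. The other pair is $(t,p)$, with $p\ge t$ least such that $\beta\rho^t\ge\zeta$. Since $\beta\ge p-t+1$ and $\zeta<\rho^{t-1}$, we have $p\le t+1/\rho$. Consecutive values of $\beta$ differ by a factor of at most $t$, so $\beta\rho^t\le t\zeta$. This pair covers

$$n\le\frac{ck^2}{L_0^4\,\delta\epsilon}\Big(\frac\rho\delta\Big)^t.$$

Up to the logarithms, these are the two terms of (1) at $s=t-1$. The larger bound is therefore at least $cn^\star/L_0^4$. ∎

## IV. Examples

We evaluate (1) in four regimes, ignoring constants and logarithms.

*Equal rates.* The experiments of [1] use $\rho=\delta$. Here $n^\star\asymp k^2/(\delta\epsilon)$. For fixed rank and accuracy, $\delta$ may be as small as about $1/n$, compared with $n^{-1/2}$ in [1].

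*Sparse observations.* If $\delta\to0$ with $k$, $\epsilon$ and $\rho/\delta$ fixed, the minimum is at $s=1$, and

$$n^\star=\frac k\delta\Big(1+\frac{k\rho^2}{\epsilon\delta^2}\Big).$$

The saving from a sparser test sample is quadratic in $\rho/\delta$ until the floor $k/\delta$ is reached.

*Fixed rates.* Balancing the two terms gives $n^\star\asymp k(k/\epsilon)^{\alpha}$, where $\alpha=\log\delta/\log\rho$ and the constants depend on the rates. For example, $\delta=1/2$ and $\rho=1/4$ give $k^{3/2}\epsilon^{-1/2}$.

*Rates that vanish with the rank.* That power law is not valid uniformly, because $s$ is an integer. For $\delta=1/k$, $\rho=k^{-3/2}$ and fixed $\epsilon$, we have $n^\star\asymp k^2$. The expressions $k(k/\epsilon)^\alpha$ and $k(k/(\delta\epsilon))^\alpha$ would give $k^{5/3}$ and $k^{7/3}$.

## V. Conclusions

We determined, up to logarithmic factors, the training size at which a classifier can match the nearest subspace oracle on incomplete data. The upper bound is uniform in both observation rates, needs no incoherence or eigengap, and depends on $M$ only through logarithms. It assumes noise-free training samples, and the estimators are not claimed to run in polynomial time. Noisy training data and efficient computation are left open.
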